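# Sparse and well-conditioned spline bases for structure identification in semiparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structure identification in varying coefficient and additive models uses splines orthogonal to the constants or to the linear functions. Centring the $L$ B-splines makes them ill conditioned, and orthonormalizing them destroys their sparsity. We show that neither loss is necessary. Both spaces have bases with bounded condition number in which a bounded number of functions are non-zero at each point. Each function is supported on two short intervals for varying coefficient models and on three for additive models, and these numbers are optimal. With one interval, bounded total support forces a condition number that is a power of $L$. With two intervals in the additive case, it forces a power of $\log L$. We also prove that every subspace of codimension $k$ in $\mathbb R^N$ has a nearly orthonormal basis with $O(kN)$ non-zero entries. Finally, the unweighted quantile group Lasso succeeds with our basis in an additive model where it fails with every normalized basis that is local in the manner of B-splines.

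**Keywords:** Additive models; B-spline; condition number; expander graphs; group Lasso; null space basis; varying coefficient models.

## 1 Introduction

We construct sparse and well-conditioned bases for the spline spaces used in structure identification, and we determine how local such bases can be. The question comes from Honda, Ing and Wu [9], who penalize the non-constant or nonlinear part of each function separately from its parametric part. In Section S.2 of their supplement, they show that the centred B-spline basis, with one member removed, has a condition number of order at least $L$. Following [10], they use a Gram–Schmidt basis instead. This restores the eigenvalue conditions of group Lasso theory, but gives up the sparse design matrix that B-splines provide. We ask whether one has to choose between the two properties. The answer is no, provided that a basis function may have a disconnected support.

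The constructions known to us lose a growing factor on one side or the other. Wavelet-type bases with vanishing moments [1] are orthonormal, and about $\log L$ of their members overlap at a point. The splinets of [15] are orthonormal splines with total support of order $\log L$. It is observed in [15] that bounded total support is possible if small errors in orthogonality are allowed, but no moment condition is imposed there. For vectors, the logarithm cannot be avoided under exact orthogonality: an $N\times N$ orthogonal matrix with a full row has at least order $N\log N$ non-zero entries [4].

In numerical linear algebra, the corresponding problem is to find a sparse basis of a null space [5]. For $k$ constraints on $\mathbb R^N$, pivoting as in [8] gives $O(kN)$ non-zero entries with a bound of order $kN$ on the condition number of the Gram matrix. Very sparse bases for a few dense constraints are built in [11], and [18] proposes methods that balance sparsity against stability. Expanders and spectral sparsifiers [2] give sparse, well-conditioned *spanning sets* of the sum-zero vectors, but these are redundant. To our knowledge, bounded overlap and bounded condition number have not been obtained together for a basis.

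Section 2 sets up the problem, and Section 3 contains the main results. Section 4 gives a consequence for the group Lasso. The theorems are proved in Section 5. Proofs of the lemmas and the B-spline facts we need are in the supplement.

We write $|a|$ for the Euclidean norm of a vector and $|A|$ for the size of a finite set. The symbol $\|\cdot\|$ is the $L_2$ norm of a function or the spectral norm of a matrix. The positive constants $c$ and $C$ may differ between occurrences. They depend only on the spline order, except in Theorem 4, where they may also depend on the model and on the constants in its assumptions. We write $a\sim b$ if $c\le a/b\le C$.

## 2 Spline spaces for structure identification

Fix an order $r\ge2$ and divide $[0,1]$ into $K$ equal cells. Let $\mathbb S$ be the space of $C^{r-2}$ piecewise polynomials of degree less than $r$ on these cells. It has dimension $L=K+r-1$ and B-spline basis $B_{01},\dots,B_{0L}$. We assume that $L$ is sufficiently large. With $\Pi_m$ denoting the polynomials of degree less than $m$, put
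$$
\mathbb V_m=\Big\{g\in\mathbb S:\int_0^1gP=0\ \text{ for all }P\in\Pi_m\Big\},\qquad m=1,2 .
$$

### 2.1 Varying coefficient and additive models

In the varying coefficient model $Y=\sum_jX_jg_j(Z)+\epsilon$, each $g_j$ is approximated by a constant plus a member of $\mathbb V_1$. In the additive model $Y=\mu+\sum_jg_j(X_j)+\epsilon$, it is approximated by a linear function plus a member of $\mathbb V_2$. Identifying the structure means deciding which of these parts vanish. The procedure of [9] expands the part in $\mathbb V_m$ in a basis and penalizes the Euclidean norm of its coefficients.

### 2.2 Conditioning and support

Let $\Phi=(\phi_1,\dots,\phi_{L-m})^T$ be a basis of $\mathbb V_m$. Its condition number $\kappa(\Phi)$ is the ratio of the extreme eigenvalues of $\int\Phi\Phi^T$.

Let $\ell_h(\phi)$ be the least total length of $h$ intervals covering the support of $\phi$, and let $\ell_\infty(\phi)$ be the measure of the support. Define
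$$
\omega_h(\Phi)=\sum_l\ell_h(\phi_l),\qquad
\Omega_h(\kappa)=\inf\{\omega_h(\Phi):\kappa(\Phi)\le\kappa\}.
$$
Thus $\omega_\infty(\Phi)$ is the expected number of non-zero entries of $\Phi(Z)$ for uniform $Z$. It equals $\omega_h(\Phi)$ when every support consists of at most $h$ intervals. In the unconstrained space $\mathbb S$, the B-splines keep both $\kappa$ and $\omega_1$ bounded.

## 3 Main results

### 3.1 A sparse and well-conditioned basis

**Theorem 1** *For $m=1,2$, the space $\mathbb V_m$ has a basis $\Phi$ such that*

1. *$\kappa(\Phi)\le C$;*
2. *each member vanishes outside a union of $m+1$ intervals of length at most $C/L$;*
3. *at most $C$ members are non-zero at any point.*

*For every $\varepsilon\in(0,1/2]$, it also has a basis with $\kappa\le1+\varepsilon$ in which at most $\varepsilon^{-C}$ members are non-zero at any point.*

After a scalar normalization, $\Phi$ is obtained from the basis of [9] by a matrix whose singular values lie in $[c,C]$. The eigenvalue assumptions of [9] therefore hold for one basis exactly when they hold for the other. With $n$ observations and $p$ covariates, the new design matrix has $O(np)$ non-zero entries, whatever $L$ is.

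It would not suffice to take differences along the edges of an expander and discard the redundant ones. What remains is a spanning tree of bounded degree, whose condition number is at least $cL$. Instead we arrange the coordinates in levels, as in a hierarchical basis [19], and predict each coordinate from *distant* coordinates of the preceding level.

### 3.2 The number of intervals

The next theorem shows that $m+1$ cannot be reduced, and that $\varepsilon$ cannot be zero.

**Theorem 2**

*(a) For $m=1,2$, uniformly in $\kappa\ge1$,*
$$
\Omega_1(\kappa)\sim1+\frac{\log L}{\log(2\kappa)} .
$$

*(b) For $m=2$, we have $\Omega_2(\kappa)\ge c\kappa^{-1/3}\log L$ for all $\kappa\ge1$, and $\Omega_2((\log L)^C)\le C$.*

*(c) For $m=1,2$, every orthogonal basis has $\omega_\infty(\Phi)\ge\log_2L-\log_2\log L-C$.*

The following corollary is immediate from Theorems 1 and 2.

**Corollary 1** *Fix a sufficiently large $\omega$ and let $L\to\infty$. The least condition number among bases with $\omega_h(\Phi)\le\omega$ is as follows.*

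| | $h=1$ | $h=2$ | $h\ge3$ |
|---|---|---|---|
| Varying coefficient ($m=1$) | $L^{\Theta(1/\omega)}$ | bounded | bounded |
| Additive ($m=2$) | $L^{\Theta(1/\omega)}$ | $(\log L)^{\Theta(1)}$ | bounded |

The power of $\log L$ in the second row is at least 3. We have not determined its exact value.

### 3.3 Arbitrary linear constraints

Splines are often centred with respect to the data, as in [12], and knots need not be equispaced. The total sparsity can be controlled without any regularity of the constraints.

**Theorem 3** *Let $V\subset\mathbb R^N$ be a subspace of codimension $k$, where $1\le k<N$, and let $\varepsilon\in(0,1/2]$. There is an $N\times(N-k)$ matrix with column space $V$, with all singular values in $[1-\varepsilon,1+\varepsilon]$, and with at most $CkN/\varepsilon^2$ non-zero entries. The constant $C$ is absolute.*

The order $kN$ is optimal for $k\le N/2$. Indeed, if any $k$ columns of the constraint matrix are independent, then every non-zero vector of $V$ has at least $k+1$ non-zero entries.

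B-splines normalized in $L_2$ have bounded condition number for arbitrary knots [17]. Hence any spline space of order $r$ under any $k$ linear constraints has a basis with $\kappa\le C$ whose members have $O(kL)$ non-zero B-spline coefficients in total. Unlike Theorem 1, this does not bound the overlap at each point.

## 4 A consequence for the group Lasso

Conditioning affects the estimator as well as its analysis. Consider $n$ independent observations from
$$
Y=g(X_1)+\epsilon ,
$$
together with an irrelevant covariate $X_2$. Here $X_1,X_2,\epsilon$ are independent, $X_1$ and $X_2$ are uniform on $[0,1]$, and $\epsilon$ is normal with $\tau$-th quantile zero. The function $g\in C^2[0,1]$ is fixed and not affine.

Take $L\sim n^{1/5}$, as in [9], and a basis $\Phi$ of $\mathbb V_2$ with $\|\phi_l\|=1$. Let $\rho_\tau(u)=u(\tau-I\{u\le0\})$. Among the functions
$$
f(x)=\mu+\sum_{j=1}^2\{\beta_j(x_j-1/2)+\gamma_j^T\Phi(x_j)\},
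$$
let $\widehat f$ minimize
$$
\frac1n\sum_{i=1}^n\rho_\tau(Y_i-f(X_i))+\lambda\sum_{j=1}^2(|\beta_j|+|\gamma_j|). \tag{1}
$$
We say that a deterministic sequence $\lambda=\lambda_n\ge0$ *succeeds* if $\mathrm P(\widehat\beta_2=0,\widehat\gamma_2=0)\to1$ and $\|\widehat f-g\|\to0$ in probability.

**Theorem 4**

*(a) For the normalized basis of Theorem 1, $\lambda=(L\log n/n)^{1/2}$ succeeds.*

*(b) If every member of $\Phi$ vanishes outside one interval of length $O(1/L)$, then no sequence succeeds.*

Part (b) concerns the unweighted coefficient penalty in (1). Replacing $|\gamma_j|$ by $\|\gamma_j^T\Phi\|$ would make the estimator independent of the basis. Our constants are large, and we make no claim about computation at small $L$.

## 5 Proofs of the main theorems

We first pass to coefficient vectors. A *run* is a set of consecutive indices. For $x\in\mathbb R^L$, let $s_h(x)$ be the least total size of $h$ runs covering the support of $x$.

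Section S.2 gives a bijection $\mathcal T:\mathbb R^L\to\mathbb S$, which is a rescaled B-spline expansion, and points $t_1<\dots<t_L$ in $[0,1]$ such that
$$
\|\mathcal Tx\|\sim|x|,\qquad \ell_h(\mathcal Tx)\sim s_h(x)/L,\qquad t_{i+1}-t_i\sim1/L. \tag{2}
$$
Moreover, $\mathbb V_m=\mathcal TV$, where
$$
V=\Big\{a\in\mathbb R^L:\sum_ia_iP(t_i)=0\ \text{ for all }P\in\Pi_m\Big\}.
$$

We identify $a$ with the functional $x\mapsto a^Tx$. It belongs to $V$ exactly when it annihilates all polynomial vectors $(P(t_i))_i$. For $a_1,\dots,a_{L-m}\in V$, put $\mathcal E(x)=\sum_l(a_l^Tx)^2$. These vectors form a basis with Gram eigenvalues in $[\alpha,\beta]$, where $\alpha>0$, if and only if
$$
\alpha\min_{P\in\Pi_m}\sum_i(x_i-P(t_i))^2\le\mathcal E(x)\le\beta|x|^2\quad\text{for all }x\in\mathbb R^L. \tag{3}
$$

The construction rests on the following inequality. Its right side has exactly $q-1$ terms, which is what will give a basis.

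**Lemma 1** *Let $q=2^{D+1}-1$. There are maps $\pi_1,\dots,\pi_8:\{2,\dots,q\}\to\{1,\dots,q\}$, each at most two-to-one, such that for all elements $P_1,\dots,P_q$ of a Euclidean space,*
$$
\min_P\sum_{a=1}^q\|P_a-P\|^2\le C\sum_{a=2}^q\Big\|P_a-\frac18\sum_{\nu=1}^8P_{\pi_\nu(a)}\Big\|^2 .
$$

**Proposition 1** *For every $L>m$, the space $V$ has a basis with Gram eigenvalues in $[c,C]$ and with $s_{m+1}(a_l)\le C$ for all $l$, in which each index is used by at most $C$ members.*

For $m=1$, this is a statement about the sum-zero vectors, and the points $t_i$ play no role.

**Proof of Proposition 1)** For $L<54$, take any orthonormal basis. Otherwise let $q=2^{D+1}-1$ be maximal subject to $9mq\le L$. Put $N=mq$ and $\sigma_j=1+\lfloor(j-1)L/N\rfloor$. We call $\sigma_1,\dots,\sigma_N$ *nodes*. We have $\sigma_{N+1}=L+1$ and $9\le\sigma_{j+1}-\sigma_j\le27$.

For $\sigma_j<i<\sigma_{j+1}$, define the functional $y_i=x_i-Q_j(t_i)$. Here $Q_j\in\Pi_m$ interpolates $x$ at $\sigma_j$ and, if $m=2$, at an adjacent node. By (2), $y_i$ has bounded coefficients.

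Partition the nodes into $T_1,\dots,T_q$, where $T_a=\{\sigma_a\}$ if $m=1$ and $T_a=\{\sigma_a,\sigma_{a+q}\}$ if $m=2$. In the latter case, the two corresponding points $t_i$ are at distance at least $c$. Hence
$$
\sum_{i\in T_a}P(t_i)^2\sim\|P\|^2\sim\sup_{[0,1]}P^2,\qquad P\in\Pi_m. \tag{4}
$$
Let $P_a\in\Pi_m$ interpolate $x$ on $T_a$. For $a\ge2$ and $i\in T_a$, replace the eight functionals $y_{i+1},\dots,y_{i+8}$ by the nine functionals
$$
u_{i\nu}=x_i-P_{\pi_\nu(a)}(t_i)-y_{i+\nu}\quad(1\le\nu\le8),\qquad v_i=\sum_{\nu=1}^8y_{i+\nu}. \tag{5}
$$
This use of auxiliary variables to split a relation is akin to matrix stretching [7].

Together with the remaining $y_i$, we have $(L-N)+(N-m)=L-m$ functionals, all annihilating polynomial vectors. Each is supported on one run of bounded size and at most $m$ further indices. The coefficients are bounded and each index is used boundedly often. This gives the upper bound in (3).

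For the lower bound, observe that for $a\ge2$ and $i\in T_a$,
$$
\frac18\Big(v_i+\sum_\nu u_{i\nu}\Big)=\Big(P_a-\frac18\sum_\nu P_{\pi_\nu(a)}\Big)(t_i).
$$
By (4) and Lemma 1, some $P\in\Pi_m$ satisfies $\sum_a\|P_a-P\|^2\le C\mathcal E(x)$. Subtract $(P(t_i))_i$ from $x$, which leaves $\mathcal E(x)$ unchanged. Then (4) gives $\sum_jx_{\sigma_j}^2\le C\mathcal E(x)$.

Solving the first equation of (5) for $y_{i+\nu}$, we obtain $\sum y_i^2\le C\mathcal E(x)$, where the sum is over all indices that are not nodes. The definition of $y_i$ now gives $|x|^2\le C\mathcal E(x)$. ∎

**Proof of Theorem 1)** Apply $\mathcal T$ to the basis of Proposition 1. Properties 1–3 follow from (2) and the locality of B-splines.

Rescale $\Phi$ so that its Gram matrix $\Gamma$ has spectrum in $[c,1]$. Each row of $\Gamma$ has at most $C$ non-zero entries. Let $Q$ be the Taylor polynomial of degree $d$ of $u^{-1/2}$ at $u=1$. Its error on $[c,1]$ is at most $(1-c)^{d+1}/c$.

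The system $Q(\Gamma)\Phi$ has Gram matrix $\Gamma Q(\Gamma)^2$. Its condition number is therefore at most $1+\varepsilon$ for some $d\le C\log(1/\varepsilon)$. Each column of $Q(\Gamma)$ has at most $C^d$ non-zero entries, which proves the last assertion. ∎

**Proof of Theorem 2)** We prove the lower bounds in (a) and (b), then the upper bounds, and finally (c).

*Lower bounds in (a) and (b).* Let $h\le m$. Scale a basis of $V$ so that (3) holds with $\beta=1$ and $\alpha=1/\kappa$. Write $s_l=s_h(a_l)$ and $\omega=\sum_ls_l/L$. Since $s_l\ge2$, we have $\omega\ge1$.

**Lemma 2** *Divide the basis into three families, called short, medium and long. Suppose that the medium family is empty, or that $h=1$ and $\sum_{\rm medium}s_l\le L/2$. If the long family has at most $k-m$ members for a real number $k\le L/8$, then*
$$
\sum_{\rm short}s_l^3\ge\frac{c_0L^3}{\kappa k^2},
$$
*where $c_0>0$ depends only on $r$.*

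Fix $R\ge2$, and put $a_l$ in class $j\ge1$ if $R^{j-1}<s_l\le R^j$. Define
$$
w_j=\frac1L\sum_{{\rm class}\ j}s_l,\qquad W_j=\sum_i2^{-|i-j|}w_i .
$$
Then $\sum_jW_j\le3\omega$. The definition of the classes gives
$$
\sum_{{\rm class}\le j}s_l^3\le LR^{2j}W_j,\qquad
\sum_{{\rm class}<j}s_l^3\le2LR^{2j-2}W_j,\qquad
\sum_{{\rm class}>j}1\le2LR^{-j}W_j. \tag{6}
$$

For (a), take $h=1$ and $R=\max\{24,4(\kappa/c_0)^{1/2}\}$. Suppose that $R^j\le L$ and $W_j\le1/2$. Call class $j$ medium, the lower classes short and the higher classes long. By (6), Lemma 2 applies with $k=3LR^{-j}$ and gives $R^{-2}\ge c_0/(9\kappa)$. This contradicts the choice of $R$. Hence $W_j>1/2$ whenever $R^j\le L$, so that
$$
6\omega\ge\lfloor\log L/\log R\rfloor .
$$
Together with $\omega\ge1$ and (2), this is the lower bound in (a).

For (b), take $h=m=2$, $R=2$ and $\delta=c_1\kappa^{-1/3}$, where $c_1\le1/16$ and $c_1^3<c_0/16$. Suppose that $2^j\le\delta L$ and $W_j\le\delta$. Call the classes up to $j$ short and the others long. By (6), Lemma 2 applies with $k=4\delta L2^{-j}$ and gives $\delta^3\ge c_0/(16\kappa)$, again a contradiction. Therefore
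$$
3\omega\ge\delta\{\log_2(\delta L)-1\}\ge\delta\log_2L-1 .
$$
Since $\omega\ge1$, we obtain $4\omega\ge\delta\log_2L$.

*Upper bound in (a).* We first treat $\kappa=1$ by dyadic dissection, as in [1] and [15]. For an interval $I$ made of cells, let $\mathbb V(I)$ consist of the members of $\mathbb V_m$ that vanish outside $I$. Split $I$ at a middle knot into $I'$ and $I''$.

The orthogonal sum $\mathbb V(I')\oplus\mathbb V(I'')$ has codimension at most $r-1+m$ in $\mathbb V(I)$. Indeed, it is enough to require that the derivatives of orders $0,\dots,r-2$ vanish at the knot and that $m$ moments vanish on $I'$. Choose an orthonormal basis of the orthogonal complement, and continue down to single cells, where the dimension is at most $r$. This gives $\Omega_1(1)\le C\log L$.

It now suffices to construct, for each $b=2^e\ge2$, a basis with $\kappa\le Cb^5$ and $\omega_1\le C(1+\log L/\log b)$. The *blocks of level $j$* are the runs
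$$
\{i:\lfloor(a-1)L/2^j\rfloor<i\le\lfloor aL/2^j\rfloor\},\qquad1\le a\le2^j. \tag{7}
$$
Choose $D$ with $2\le L/2^D<4$. Retain level $D$ and the levels $0,e,2e,\dots$ that are smaller than $D$.

Let $\mathcal P_j$ be the space of vectors that agree with a member of $\Pi_m$ on each block of level $j$. These spaces are nested, and $\mathcal P_0=V^\perp$. Thus $V$ is the orthogonal sum of $\mathcal P_D^\perp$ and spaces $\mathcal W_I$, one for each retained block $I$ of level less than $D$. The vectors of $\mathcal W_I$ are supported on $I$, are orthogonal to polynomial vectors, and are polynomial on each sub-block $J_1,\dots,J_{b'}$ of the next retained level. Here $b'\le b$.

In $\mathcal P_D^\perp$, take a blockwise orthonormal basis. For each $I$ and each $\nu<b'$, take an orthonormal basis of the $m$-dimensional space of members of $\mathcal W_I$ supported on $J_\nu\cup J_{\nu+1}$. This gives $m(b'-1)=\dim\mathcal W_I$ vectors. Each retained level contributes at most $CL$ to $\sum s_1(a_l)$.

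Let $x\in\mathcal W_I$ equal the polynomial $P_\nu$ on $J_\nu$. Then $\mathcal E(x)=\sum_\nu d_\nu^2\le2|x|^2$, where $d_\nu$ is the distance of $x|_{J_\nu\cup J_{\nu+1}}$ from the polynomial vectors.

Write $|P|_J^2=\sum_{i\in J}P(t_i)^2$. The points $t_i$ in a block $J$ have variance at least $c(|J|/L)^2$. It follows that $|P|_I\le Cb^{3/2}|P|_{J_\nu}$ for $P\in\Pi_m$. Comparing $P_\nu$ and $P_{\nu+1}$ with the best polynomial on $J_\nu\cup J_{\nu+1}$, we get $|P_\nu-P_{\nu+1}|_I\le Cb^{3/2}d_\nu$. As $x$ is orthogonal to $P_1$,
$$
|x|^2\le\sum_\nu|P_\nu-P_1|_{J_\nu}^2\le Cb^5\sum_\nu d_\nu^2 .
$$
This completes the proof of (a).

*Upper bound in (b).* Let $D$ be maximal subject to $(D+2)2^D\le L$, so that $D\sim\log L$. Use the blocks (7) of levels $0,\dots,D$, and call those of level $D$ *leaves*. A leaf has between $D+2$ and $2D+6$ indices.

For a block $v$ made of $2^k$ leaves, where $k\ge1$, put $n_v=\lceil2^{k-1}/D\rceil$. Assign to $v$ two sets, called *hubs*. The hub $H_v^1$ has one index in each of the first $n_v$ leaves of $v$, and $H_v^2$ has one in each of the next $n_v$ leaves.

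A leaf has to supply at most $D$ indices. We may therefore make the hubs disjoint and take their indices from the right end of each leaf. The other indices of a leaf form an initial run of size at least two, and we call them *free*. For a leaf $v$, put $n_v=1$ and let $H_v^1,H_v^2$ be the singletons of its first two indices. These singletons are not counted as hubs.

Write $\bar x_H$ and $\bar t_H$ for averages over $H$. Let $P_v$ be the affine function with $P_v(\bar t_H)=\bar x_H$ for $H=H_v^1,H_v^2$. For $i$ in the leaf $v$, put $z_i=P_v(t_i)$ and $y_i=x_i-z_i$. We take the following functionals.

- **(F1)** For three consecutive free indices $i-1,i,i+1$ of a leaf, take $x_i$ minus the value at $t_i$ of the affine interpolant at $i-1$ and $i+1$.
- **(F2)** For each hub $H$, take $\sum_{i\in H}a_iy_i$, where $a$ ranges over the basis of the sum-zero vectors in $\mathbb R^H$ given by Proposition 1 with $m=1$.
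- **(F3)** For each block $v$ with parent $v'$, take $n_v^{1/2}(P_v-P_{v'})(\bar t_H)$ for $H=H_v^1,H_v^2$.

All of them annihilate affine vectors. If there are $F$ free indices, the number of functionals is
$$
(F-2\cdot2^D)+\{L-F-2(2^D-1)\}+2(2^{D+1}-2)=L-2 .
$$
The values of $s_2$ in the three families are at most $3$, $CD$ and $CD(n_v+n_{v'})$, respectively. Since $\sum_vn_v\le3\cdot2^D$, their total is at most $CL$.

We verify (3), writing $A\lesssim B$ for $A\le D^CB$. We have $|v|\lesssim n_v$ and $\bar t_{H_v^2}-\bar t_{H_v^1}\ge cn_v/L$. Hence every affine $P$ satisfies
$$
\max_{i\in v}|P(t_i)|\lesssim|P(\bar t_{H_v^1})|+|P(\bar t_{H_v^2})|. \tag{8}
$$
Also $n_v\bar x_H^2\le\sum_{i\in H}x_i^2$ for $H=H_v^1,H_v^2$, these sets are disjoint, and $n_v\le n_{v'}$. By (8), both $|y|^2$ and the sum of squares of (F3) are $\lesssim|x|^2$. Thus $\mathcal E(x)\lesssim|x|^2$.

For the lower bound, subtract an affine vector so that $P_v=0$ for the block of level 0. Put
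$$
\zeta_i=\sum_{v\ni i}|(P_v-P_{v'})(t_i)|,
$$
where the sum is over the $D$ blocks of positive level that contain $i$. The Cauchy–Schwarz inequality, (8) and (F3) give $|\zeta|^2\lesssim\mathcal E(x)$. By telescoping, $|P_v(t_i)|\le\zeta_i$ whenever $i\in v$. In particular, $|z|^2\lesssim\mathcal E(x)$.

On the free run of a leaf, $y$ vanishes at the first two indices and has the same (F1) values as $x$. By (2), consecutive slopes of $y$ differ by at most $CL$ times the absolute value of the corresponding functional. Summing twice over at most $CD$ indices gives $\sum_{\rm free}y_i^2\lesssim\mathcal E(x)$. Hence $\sum_{\rm free}x_i^2\lesssim\mathcal E(x)$.

On a hub $H$ of $v$, the mean $\bar x_H$ is the average of $P_v(t_i)$ over $H$. Therefore
$$
\sum_{i\in H}x_i^2\le2\sum_{i\in H}(y_i-\bar y_H)^2+2\sum_{i\in H}z_i^2+\sum_{i\in H}\zeta_i^2 .
$$
By Proposition 1, the first term is bounded by a constant times the sum of squares of the functionals (F2) for $H$. Summing over the hubs yields $|x|^2\lesssim\mathcal E(x)$, which proves (b).

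*Part (c).* Normalize the basis, and let $\mathcal K$ be the kernel of the orthogonal projection onto $\mathbb S$. Then
$$
\sum_l\phi_l(z)\phi_l(z')=\mathcal K(z,z')-1-12(m-1)(z-\tfrac12)(z'-\tfrac12).
$$
Put $k=\lfloor cL/\log L\rfloor$ with $c$ small. By (S.2) in the supplement, the right side is negative whenever $z,z'$ lie in the same half of $[0,1]$ and $|z-z'|\ge1/(2k)$.

We use the counting argument of Hansel and of Katona and Szemerédi [13]. Take points $z_1,\dots,z_k$ in one half, spaced $1/(2k)$ apart. Let $N(z)$ be the number of members that are non-zero at $z$. Assign an independent fair sign to each member. Let $A_j$ be the event that every non-zero $\phi_l(z_j)$ has the sign assigned to $\phi_l$.

For $j\ne j'$, some member has opposite signs at $z_j$ and $z_{j'}$. The events are therefore disjoint, and $\sum_j2^{-N(z_j)}\le1$. By Jensen's inequality, the average of the $N(z_j)$ is at least $\log_2k$. Averaging over translations of the grid and over the two halves gives $\omega_\infty(\Phi)=\int N\ge\log_2k$. ∎

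**Proof of Theorem 3)** We use Theorem 1.1 of Lau, Wang and Zhou [14], which builds on work of Reis and Rothvoss and of Jambulapati, Reis and Tian. For positive semidefinite matrices it reads as follows.

> Let $A_1,\dots,A_M$ be positive semidefinite $d\times d$ matrices with $\sum A_e\preceq I$, and let $\mathcal H\subset\mathbb R^M$ be a subspace of dimension at least $4M/5$. Then some $x\in\mathcal H\cap[-1,1]^M$ has at least $cM$ coordinates equal to $\pm1$ and satisfies $\|\sum x_eA_e\|\le16(d/M)^{1/2}$.

The iteration of this result below is the standard one described in [14].

Put $d=N-k$. After permuting coordinates, $V=\{(x,Tx):x\in\mathbb R^d\}$ for a $k\times d$ matrix $T$. Let $H=I-(I+T^TT)^{-1/2}$. The columns of
$$
Q=\begin{pmatrix}I\\T\end{pmatrix}(I-H)
$$
form an orthonormal basis of $V$. We will sparsify $H$ while keeping $TH$ exactly fixed.

The matrix $H$ has rank at most $k$ and norm at most one. Its row norms $v_i$ therefore satisfy $\sum v_i^2\le k$. For each pair $e=\{i,j\}$ with $i\ne j$ and $H_{ij}\ne0$, let $A_e$ be zero except for the principal submatrix
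$$
\begin{pmatrix}|H_{ij}|v_j/v_i&H_{ij}\\H_{ij}&|H_{ij}|v_i/v_j\end{pmatrix}
$$
in rows and columns $i,j$. Then $0\preceq A_e\preceq2\,{\rm diag}(A_e)$. The Cauchy–Schwarz inequality gives $\sum_j|H_{ij}|v_j\le v_i\sqrt k$, so that $\sum_eA_e\preceq2\sqrt k\,I$.

For weights $s_e\ge0$, put $H(s)=H+\sum_e(s_e-1)A_e$. Its off-diagonal entries are $s_eH_{ij}$. Starting from $s_e=1$, we maintain
$$
TH(s)=TH,\qquad\|H(s)-H\|\le\varepsilon. \tag{9}
$$

Let $M_0=C_0kd/\varepsilon^2$ with $C_0$ large, and suppose that $M>M_0$ weights are non-zero. By (9), the $M$ matrices $s_eA_e/(3\sqrt k)$ have sum at most $I$. The condition $T\sum x_es_eA_e=0$ consists of $kd\le M/5$ linear equations. Apply the quoted theorem to the subspace that it defines. Changing the sign of $x$ if necessary, we may assume that at least $cM/2$ coordinates equal $-1$. Replace $s_e$ by $s_e(1+x_e)$.

This step preserves $TH(s)$, changes $H(s)$ by at most $48(kd/M)^{1/2}$ in norm, and removes a fixed fraction of the non-zero weights. The accumulated change at any stage is at most $C(kd/M_0)^{1/2}\le\varepsilon$. Hence (9) is maintained until at most $M_0$ weights remain.

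Now put
$$
A=\begin{pmatrix}I\\T\end{pmatrix}(I-H(s)).
$$
Its columns lie in $V$. By (9), the last $k$ rows of $A-Q$ vanish and $\|A-Q\|\le\varepsilon$. Finally, $A$ has at most $d+2M_0+kd$ non-zero entries. ∎

**Proof of Theorem 4)** In both cases, boundedly many members are non-zero at each point. In (b), this is because those members are linearly independent and lie in a space of bounded dimension. A spline of unit norm is bounded by $C\sqrt L$, so $\sup_z|\Phi(z)|^2\le CL$.

Let $R_n(f)$ be the first term of (1), and let $R(f)=\mathrm ER_n(f)$. The error density is bounded, and it is positive near zero. Hence
$$
c\int\frac{(f-g)^2}{1+|f-g|}\le R(f)-R(g)\le C\|f-g\|^2. \tag{10}
$$
The fitted functions form a space of dimension $2L-1$. The symmetrization and contraction inequalities (Theorems 14.3 and 14.4 of [3]) give, for fixed $M$,
$$
\sup_{\|f\|\le M}|(R_n-R)(f)-(R_n-R)(0)|=O_p\big((L/n)^{1/2}\big). \tag{11}
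$$

Let $\widetilde f$ minimize (1) subject to $\beta_2=0$ and $\gamma_2=0$, and choose it as a function of $(Y_i,X_{i1})_{i\le n}$. Denote its residuals by $e_i$. Almost surely at most $L$ of them vanish, because the fitted values lie in a space of dimension at most $L$ and the errors have a density.

Put $U=\sum_i(\tau-I\{e_i\le0\})\Phi(X_{i2})$. Every choice of subgradients $s_i\in\partial\rho_\tau(e_i)$ satisfies
$$
\Big|\sum_is_i\Phi(X_{i2})-U\Big|\le CL^{3/2}=o\big((nL)^{1/2}\big). \tag{12}
$$
Given $(Y_i,X_{i1})_{i\le n}$, the summands of $U$ are independent, centred and bounded by $C\sqrt L$. Since $\mathrm E|\Phi(X_2)|^2=L-2$, we have
$$
\mathrm E|U|^2\sim nL,\qquad\mathrm E|U|^4\le C(nL)^2. \tag{13}
$$

(a) Choose subgradients that certify the optimality of $\widetilde f$ in the restricted problem. By (12) and (13), $|n^{-1}\sum s_i\Phi(X_{i2})|=o_p(\lambda)$. In the same way, $n^{-1}\sum s_i(X_{i2}-1/2)=o_p(\lambda)$. When both are less than $\lambda$ in norm, the subgradient inequality shows that every minimizer of (1) has $\beta_2=0$ and $\gamma_2=0$.

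Let $f^*$ be the projection of $g$ onto $\mathbb S$. Then $\|f^*-g\|\le CL^{-2}$ by spline approximation [17]. Its penalty is $O(\lambda)$ because $\kappa(\Phi)\le C$.

Fix $\delta>0$. On the sphere $\|f-f^*\|=\delta$ we have $\sup|f-g|=O(\sqrt L)$. Thus (10) gives $R(f)-R(f^*)\ge c_\delta L^{-1/2}$ for large $n$. Both $\lambda$ and the rate in (11) are $o(L^{-1/2})$. By convexity, $\|\widehat f-f^*\|<\delta$ with probability tending to one.

(b) Suppose that $\lambda$ succeeds. When $\widehat\beta_2=0$ and $\widehat\gamma_2=0$, the function $\widetilde f$ is also an unrestricted minimizer. Some choice of subgradients then satisfies $|\sum s_i\Phi(X_{i2})|\le n\lambda$. By (13) and the Paley–Zygmund inequality, $|U|\ge c(nL)^{1/2}$ with probability at least $c$. With (12), this forces
$$
\lambda\ge c(L/n)^{1/2}\sim L^{-2}\quad\text{for large }n .
$$

Each $\phi_l$ has two vanishing moments and a support of diameter $O(1/L)$. Taylor's formula gives $|\int g\phi_l|\le CL^{-5/2}$, and hence
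$$
\Big|\int g\,\widehat\gamma_1^T\Phi\Big|\le CL^{-2}|\widehat\gamma_1| .
$$
By consistency, the integral converges in probability to the squared distance of $g$ from $\Pi_2$, which is positive. Thus $\lambda|\widehat\gamma_1|\ge c_2$ with probability tending to one, for some $c_2>0$.

Compare $\widehat f$ with $(1-\delta)\widehat f$ in (1), for a fixed $\delta\in(0,1)$. By (10) and (11), with probability tending to one,
$$
c_2\delta\le R_n((1-\delta)\widehat f)-R_n(\widehat f)\le C\delta^2\|g\|^2+o_p(1).
$$
This is impossible for small $\delta$. ∎

## Supplement

### S.1 Proofs of the lemmas

**Proof of Lemma 1)** By taking coordinates, we may assume that the $P_a$ are real numbers.

Theorem 1.1 of [16] gives, for every size and every $d\ge3$, a sum of $d$ permutation matrices whose norm on the sum-zero vectors is at most $2\sqrt{d-1}$. Take $d=8$ and size $2^{k-1}$, and let $G_k$ be the average of the eight matrices. Define the $2^k\times2^{k-1}$ matrix
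$$
M_k=\begin{pmatrix}G_k\\G_k\end{pmatrix},\qquad1\le k\le D .
$$
It maps the all-ones vector to the all-ones vector. It maps sum-zero vectors to sum-zero vectors, and its norm on them is at most $\theta=\sqrt2\cdot2\sqrt7/8=\sqrt{7/8}<1$.

Let level $k$ be $\{2^k,\dots,2^{k+1}-1\}$. On this level, let $\pi_\nu$ be the map to level $k-1$ given by the two copies of the $\nu$-th permutation matrix. Write the vector $(P_a)$ on level $k$ as $\mu_k\mathbf 1+\eta_k$, where $\eta_k$ has sum zero. Then $\eta_0=0$, and the sum on the right side of the lemma equals
$$
\sum_{k=1}^D(\alpha_k^2+\beta_k^2),\qquad
\alpha_k=2^{k/2}|\mu_k-\mu_{k-1}|,\quad\beta_k=|\eta_k-M_k\eta_{k-1}|. \tag{S.1}
$$

We control the sum-zero parts starting from the first level and the means starting from the last:
$$
|\eta_k|\le\sum_{j\le k}\theta^{k-j}\beta_j,\qquad
2^{k/2}|\mu_k-\mu_D|\le\sum_{j>k}2^{-(j-k)/2}\alpha_j .
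$$
Young's convolution inequality gives
$$
\sum_a(P_a-\mu_D)^2=\sum_k\{|\eta_k|^2+2^k(\mu_k-\mu_D)^2\}
\le\frac{\sum\beta_k^2}{(1-\theta)^2}+\frac{\sum\alpha_k^2}{(\sqrt2-1)^2}.
$$
The lemma follows from (S.1). ∎

**Proof of Lemma 2)** First suppose that $|x_{i+1}-x_i|\le1$ for all $i$. Cover the support of $a_l$ by at most $h\le m$ disjoint runs of total size $s_l$. Let $P$ be the polynomial of least degree that interpolates $x$ at one index of each run. Then $P\in\Pi_m$, and by (2) its slope is at most $CL$ in absolute value. Thus $|x_i-P(t_i)|\le Cs_l$ on the runs. Since $a_l$ annihilates $P$ and $|a_l|\le1$,
$$
(a_l^Tx)^2\le Cs_l^3 .
$$
It remains to find such an $x\in V$ that is annihilated by the medium and long families and has $|x|^2\ge cL^3/k^2$.

Let $F$ be the set of indices outside the covering runs of the medium family. Put $M=|F|\ge L/2$ and $\Lambda(i)=|F\cap\{1,\dots,i\}|$. We take $x_i=f(\Lambda(i))$, where $f$ is a 1-Lipschitz function on $[0,M]$. Then $|x_{i+1}-x_i|\le1$. Moreover, $x$ is constant on each medium run, so the medium family annihilates it.

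Membership in $V$ and orthogonality to the long family impose $d$ homogeneous linear conditions on $f$, where $1\le d\le k\le M/4$. Put $u=\lfloor M/(4d)\rfloor\ge M/(8d)$. Place in $[0,M]$ a total of $2d$ non-overlapping tent functions with integer centres, height $u$ and half-width $u$. Let $f$ be a combination of them with coefficients in $[-1,1]$.

The coefficient vectors satisfying the $d$ conditions form a non-empty polytope. At any vertex, at least $d$ coefficients equal $\pm1$. The squares of one tent sum to at least $2u^3/3$ over the integers. Therefore, at a vertex,
$$
|x|^2\ge\sum_{j=1}^Mf(j)^2\ge\tfrac23du^3\ge cL^3/k^2 .
$$
Now (3) gives $|x|^2/\kappa\le\mathcal E(x)\le C\sum_{\rm short}s_l^3$. ∎

### S.2 B-spline facts

We use standard properties of B-splines; see [17]. Let $\xi_1\le\dots\le\xi_{L+r}$ be the knots, with $0$ and $1$ each repeated $r$ times. Then $\int B_{0i}=(\xi_{i+r}-\xi_i)/r\sim1/L$, and the probability density $B_{0i}/\int B_{0i}$ has mean
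$$
t_i=\frac{\xi_i+\dots+\xi_{i+r}}{r+1}.
$$
Hence $t_{i+1}-t_i=(\xi_{i+r+1}-\xi_i)/(r+1)\sim1/L$. Define
$$
\mathcal Tx=L^{-1/2}\sum_ix_i\frac{B_{0i}}{\int B_{0i}} .
$$
For affine $P$, we have $\int P\,\mathcal Tx=L^{-1/2}\sum x_iP(t_i)$, so that $\mathbb V_m=\mathcal TV$. The Gram matrix $G$ of the B-splines has all eigenvalues of order $1/L$, which gives $\|\mathcal Tx\|\sim|x|$.

The $r$ B-splines that are non-zero on a cell are linearly independent there. Thus the support of $\mathcal Tx$ is the union of the supports of the $B_{0i}$ with $x_i\ne0$. A run of $j$ B-splines covers an interval of at most $rj$ cells. Conversely, the B-splines that are non-zero on an interval of $j$ cells form a run of size at most $rj$. This proves $\ell_h(\mathcal Tx)\sim s_h(x)/L$ and completes the verification of (2).

Finally, by [6], a positive definite band matrix $G$ satisfies $|(G^{-1})_{ij}|\le C\|G^{-1}\|\varrho^{|i-j|}$, where $C$ and $\varrho<1$ depend only on bounds for its bandwidth and condition number. The projection kernel of $\mathbb S$ is $\mathcal K(z,z')=\sum_{i,j}B_{0i}(z)(G^{-1})_{ij}B_{0j}(z')$. Since the B-splines are local and bounded by one,
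$$
|\mathcal K(z,z')|\le CL\varrho^{K|z-z'|}. \tag{S.2}
$$
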